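# How Often Must a Parameter-Free Regularizer Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dimension-Free Exponentiated Gradient algorithm changes its regularizer in every round, and a fixed regularizer is known to be insufficient. I determine how many regularizers are needed. Consider deterministic algorithms for $T$ rounds of 1-Lipschitz convex losses in a Hilbert space, with $T$ known and regret at most $\epsilon$ against the zero competitor. Let $U$ bound the competitor's norm, and assume $\rho=U\sqrt T/\epsilon\ge e$. If the algorithm uses $K\le T$ regularizers and fixes the lifetime of each one when adopting it, the minimax regret is of the order of
$$U\min\left\{T,\ \rho\sqrt T,\ \frac{T\ln\rho}{K\ln(1+\sqrt{T\ln\rho}/K)}\right\}.$$
I also find the leading constant when $K$ is proportional to $\sqrt{T\ln\rho}$ and $1\ll\ln\rho\ll T$. If instead the data can trigger a change at any time, the minimax regret is of the order of $U\sqrt{KT}\rho^{1/(2K-1)}$, provided that $K\le\ln\rho$ and $T\ge K^3\rho^{2/(2K-1)}$. For fixed $U$ and $\epsilon$, the optimal rate takes $\Theta(\sqrt{T\log T})$ regularizers in the first model and $\Theta(\log T)$ in the second.

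## 1 Introduction

Many online learning algorithms keep the sum $\theta_t$ of the past negative gradients and predict with $w_t=\nabla f_t^*(\theta_t)$, where $f_t$ is a regularizer. As in [8], I call this scheme Online Mirror Descent (OMD). In its classical uses, the dependence of $f_t$ on time is a convenience. One regularizer is enough when the horizon is known, and the doubling trick needs only $O(\log T)$ when it is not.

Time plays a different role in Orabona's Dimension-Free Exponentiated Gradient (DFEG) [8]. DFEG has constant regret against the zero vector and regret $O(1+U\sqrt T\log(UT+1))$ against competitors of norm $U$. In its analysis, each change of regularizer produces a negative term, and these terms pay for the local smoothness of $f_t^*$. Orabona observes that this agrees with an impossibility result for fixed regularizers [11, Theorem 9]. So one regularizer is too few, and $T$ are enough.

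In this paper I study the range between these extremes. The answer depends on when the algorithm must decide to change.

A *scheduled* algorithm fixes the lifetime of each regularizer when it adopts it. Against such an algorithm, the adversary can produce rare long runs of equal gradients while keeping the algorithm's expected reward at zero. The Gaussian tail behind the lower bound of [8] then becomes a Poisson tail. This gives a tight trade-off for every number of regularizers.

A *triggered* algorithm may change its regularizer in any round. I prove a different lower bound for these algorithms. Under the conditions stated in the abstract, it is matched by a quartic potential that is restarted whenever $\theta_t$ leaves a shrinking ball.

For fixed $U$ and $\epsilon$ and $T\to\infty$, the minimax regret has the following orders.

| Number of regularizers $K$ | Scheduled | Triggered |
|---|---|---|
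| constant | $T$ | $T^{K/(2K-1)}$ |
| $\log T$ | $T/\log T$ | $\sqrt{T\log T}$ |
| $\sqrt T$ | $\sqrt T\log T/\log\log T$ | $\sqrt{T\log T}$ |
| $\sqrt{T\log T}$ or more | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ |

The lower bounds hold in one dimension, even for maps $\theta\mapsto w$ that do not come from a regularizer. The upper bounds use OMD with convex regularizers in any Hilbert space. They need only inner products, so they apply to kernels.

### 1.1 Related works

The closest results concern $K=1$. Even-Dar, Kearns, Mansour and Wortman [4] studied expert algorithms whose weights are a fixed function of the differences of cumulative gains. They showed that the regrets to the best and to the average expert have product $\Omega(T)$. Streeter and McMahan [11] proved the impossibility result for a fixed regularizer in the unconstrained setting. The idea of draining the reward by oscillating where the map is steep comes from [4].

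Both papers also use restarts triggered by the data. In particular, Reward-Doubling [11] restarts gradient descent and has the logarithm outside the square root.

With no limit on the number of regularizers, the gap between the upper and lower bounds of [8] was closed in [7, 9]. The optimal leading constant is $\sqrt2$ [12]. My Lemma 3, which turns a tail probability into a regret lower bound, is the argument of [11] and [8, Theorem 2]. What is new is the distribution to which it is applied.

For the upper bounds I borrow local smoothness from [8], the quadratic majorant of the exponential from Bennett [1], the hyperbolic cosine of the norm from Pinelis [10], and the addition of algorithms from Cutkosky [3].

Limiting the changes of the *prediction* is a stronger restriction, with regret of the order of $T/\sqrt K$ on a ball [2]. Here the prediction may move in every round. A different limitation of unconstrained OMD, concerning dynamic regret, is proved in [5]. Algorithms based on discounted sums [6] are not fixed maps of $\theta_t$, so they count as changing in every round.

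## 2 Problem setting and definitions

Let $\mathbb X\neq\{0\}$ be a real Hilbert space. In round $t=1,\dots,T$, a deterministic algorithm chooses $w_t\in\mathbb X$ and then observes $z_t$ with $\|z_t\|\le1$. Set $\theta_t=\sum_{s<t}z_s$. The *reward* and the *regret* are
$$W=\sum_{t=1}^T\langle w_t,z_t\rangle,\qquad R(u)=\langle u,\theta_{T+1}\rangle-W .$$
For 1-Lipschitz convex losses, take $z_t$ to be a negative subgradient at $w_t$. Then $R(u)$ bounds the usual regret, with equality for linear losses.

An algorithm has *budget* $\epsilon>0$ if $R(0)\le\epsilon$ on every sequence. Since a sequence can be completed with zeros, its reward is then at least $-\epsilon$ at all times.

An algorithm *uses $K$ regularizers* if it divides the rounds into at most $K$ consecutive *phases* and plays $w_t=G_j(\theta_t)$ during phase $j$. The map $G_j:\mathbb X\to\mathbb X$ is chosen at the start of the phase, as an arbitrary function of the past. In particular, restarts are allowed.

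- The algorithm is **scheduled** if it also chooses the length of each phase at its start, again as a function of the past.
- The algorithm is **triggered** if it decides after each round whether to end the phase.

When $G_j=\nabla\Psi_j$ for a convex *potential* $\Psi_j$, this is OMD with regularizer $\Psi_j^*$. Every deterministic algorithm is scheduled with $K=T$.

Let $\mathcal R^{\rm sch}_K$ and $\mathcal R^{\rm trg}_K$ be the infima, over the algorithms of each kind with budget $\epsilon$, of the worst-case value of $\sup_{\|u\|\le U}R(u)$. Throughout, $1\le K\le T$ and
$$\rho=\frac{U\sqrt T}{\epsilon}\ge e,\qquad \Lambda=\ln\rho .$$
The letter $c$ denotes a positive universal constant that may change between occurrences, and $\ln_+=\max\{\ln,0\}$.

## 3 Regret with few regularizers

The first theorem covers every number of scheduled changes. All three theorems are proved in Section 4.

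**Theorem 1.** *Let*
$$H=\frac{T\Lambda}{K\ln(1+\sqrt{T\Lambda}/K)},\qquad M=\min\{T,\ \rho\sqrt T,\ H\}.$$
*Then $cUM\le\mathcal R^{\rm sch}_K\le25UM$. One instance of OMD, whose regularizers and phases depend only on $T,K,\epsilon$, attains the upper bound simultaneously for all $U$ with $\rho\ge e$.*

The term $U\rho\sqrt T=U^2T/\epsilon$ is the order of the regret of gradient descent with step $\epsilon/T$. It is the minimax order whenever $K\le\sqrt T/\rho$. In that range, changing the regularizer cannot remove the quadratic dependence on $U$.

For fixed $U$ and $\epsilon$, the rate $O(\sqrt T\log T)$ of DFEG is attainable exactly when $K=\Omega(\sqrt T/\log\log T)$. A doubling trick over time, applied to any fixed regularizers, has regret $\Omega(T/\log T)$ if its budget is constant.

At the transition to the optimal rate, the leading constant is given by the function $h(x)=(1+x)\ln(1+x)-x$, $x\ge0$, of Bennett's inequality.

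**Theorem 2.** *Consider a sequence of instances with $\Lambda\to\infty$, $\Lambda/T\to0$ and $K/\sqrt{T\Lambda}\to\kappa\in(0,\infty)$. Then*
$$\frac{\mathcal R_K^{\rm sch}}{U\sqrt{T\Lambda}}\ \longrightarrow\ 2\kappa\,h^{-1}\!\left(\frac1{4\kappa^2}\right).$$

Since $h(x)<x^2/2$ for $x>0$, the limit exceeds $\sqrt2$ for every finite $\kappa$. It tends to $\sqrt2$ as $\kappa\to\infty$, and it equals $e-1$ at $\kappa=1/2$.

Triggered changes are much more valuable.

**Theorem 3.** *If $K\le\Lambda$, then*
$$cU\min\left\{\frac TK,\ \sqrt{KT}\,\rho^{\frac1{2K-1}}\right\}\le\mathcal R_K^{\rm trg}\le35\,U\sqrt{KT}\,\rho^{\frac1{2K-1}} .$$
*The bounds match up to a constant when $T\ge K^3\rho^{2/(2K-1)}$. Moreover, a triggered instance of OMD with budget $\epsilon$ and at most $4(\Lambda+1)$ regularizers satisfies*
$$R(u)=O\left(\|u\|\sqrt{T\ln(\|u\|\sqrt T/\epsilon)}\right)$$
*simultaneously for all $u$ with $e\epsilon/\sqrt T\le\|u\|\le U$.*

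Suppose that $\Lambda\to\infty$ and $\Lambda=o(T^{1/3})$. By Theorems 1 and 3, regret $O(U\sqrt{T\Lambda})$ is attainable by a scheduled algorithm if and only if $K=\Omega(\sqrt{T\Lambda})$. It is attainable by a triggered algorithm if and only if $K=\Omega(\Lambda)$.

The upper bounds in Theorem 3 come from the following algorithm.

> **Algorithm 1** Quartic potential with shrinking balls
>
> **Parameters:** $T$, $K\le T$, $\epsilon>0$, $\gamma\ge1$.
>
> **Initialize:** $\tau=T/K$, $d=e\gamma\sqrt{152\tau}$, $v_1=\epsilon$. Let $o_j$ denote the value of $\theta$ at the start of phase $j$.
>
> **for** $j=1,\dots,K-1$, while rounds remain:
> 1. Run OMD with potential $\dfrac{v_j}{19d^2\tau}\|\theta-o_j\|^4$.
> 2. End the phase at the first $s\ge1$ such that, after its $s$-th round, $\|\theta-o_j\|+1\ge d\,e^{-s/(4\tau)}$.
> 3. Set $v_{j+1}=e^2\gamma^2e^{-s/\tau}v_j$.
>
> **Last phase:** run OMD with potential $\dfrac{v_K}{T}\|\theta-o_K\|^2$.

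## 4 Analysis

### 4.1 Local smoothness over a phase

The first lemma is the local smoothness bound of [8] for a fixed potential.

**Lemma 1.** *Suppose that $w_t=\nabla\Psi(\theta_t)$ in rounds $t_1,\dots,t_2$, and that $\nabla\Psi$ is $\mu_t$-Lipschitz on the segment $[\theta_t,\theta_{t+1}]$. The reward in these rounds is at least*
$$\Psi(\theta_{t_2+1})-\Psi(\theta_{t_1})-\frac12\sum_{t=t_1}^{t_2}\mu_t .$$

*Proof.* Sum the inequalities $\Psi(\theta_{t+1})\le\Psi(\theta_t)+\langle w_t,z_t\rangle+\mu_t/2$. ∎

For $\lambda>0$, let $\Phi(\theta)=\cosh(\lambda\|\theta\|)$. This function is smooth and convex. At radius $r$, its Hessian has radial eigenvalue $\lambda^2\cosh(\lambda r)$ and tangential eigenvalue $\lambda\sinh(\lambda r)/r\le\lambda^2\cosh(\lambda r)$. Therefore
$$\|\nabla^2\Phi(o+v)\|\le\lambda^2\Phi(o+v)\le\lambda^2e^{\lambda\|v\|}\Phi(o).\tag{1}$$

**Lemma 2.** *Let $\bar m=\lceil T/K\rceil$ and $\beta\ge0$. Suppose that for each $o\in\mathbb X$ there is a convex potential whose reward, on any path of at most $\bar m$ rounds from $o$ to a point $\theta$, is at least $\Phi(\theta)-(1+\beta)\Phi(o)$. Then a scheduled instance of OMD with $K$ regularizers satisfies*
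$$R(u)\le\epsilon+\frac{\|u\|}\lambda\left(K\beta+\ln_+\frac{2\|u\|}{\lambda\epsilon}\right)\quad\text{for all }u.$$

*Proof.* Use $K$ phases of length at most $\bar m$. In phase $j$, multiply the given potential by $\epsilon(1+\beta)^{-j}$. The bounds on the rewards telescope to
$$W\ge\epsilon(1+\beta)^{-K}\Phi(\theta_{T+1})-\epsilon\ge\tfrac\epsilon2e^{\lambda\|\theta_{T+1}\|-K\beta}-\epsilon .$$
Now maximize $\|u\|r-\frac\epsilon2e^{\lambda r-K\beta}$ over $r\ge0$. ∎

I will also add algorithms, as in [3]. Adding potentials adds the predictions and the rewards. The regret of the sum is therefore at most the regret of any one summand plus the budgets of the others.

### 4.2 Random paths that are fair to every fixed map

For the lower bounds, fix a unit vector $q$, use $z_t\in\{-q,0,q\}$, and identify the multiples of $q$ with numbers. From a starting point $o$, the current map acts through the function $F(x)=\langle G_j(o+xq),q\rangle$ on $\mathbb Z$. A step up from $x$ earns $F(x)$, and a step down earns $-F(x)$. Reflecting a path has the effect of replacing $F$ by $x\mapsto-F(-x)$.

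**Lemma 3.** *Suppose that an algorithm with budget $\epsilon$ has $\mathbb EW=0$ on a random sequence, and that $P(|\theta_{T+1}|\ge a)\ge p>0$. Then on some sequence*
$$\sup_{\|u\|\le U}R(u)\ge U\left(a-\frac{\sqrt T}{\rho p}\right).$$

*Proof.* The variable $W+\epsilon$ is nonnegative and has mean $\epsilon$. Hence some sequence with $|\theta_{T+1}|\ge a$ has $W\le\epsilon/p=U\sqrt T/(\rho p)$. ∎

Fair coin flips move by $\Delta$ within $2\Delta$ rounds only with exponentially small probability. The next lemma raises this probability to the order of $1/\Delta$, in a way that no fixed map can exploit.

**Lemma 4.** *For each integer $\Delta\ge1$, there are two random paths from $0$, each with expected reward zero for every $F:\mathbb Z\to\mathbb R$, with the following properties.*

*(a) The first has length at most $2\Delta-1$. It ends at each of $\pm\Delta$ with probability $\frac1{2(\Delta+1)}$, and at $0$ otherwise.*

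*(b) The second has length at most $2\Delta+2$. It ends in $\{\Delta-1,\Delta\}$ with probability $1-(\frac\Delta{\Delta+1})^2$, and at $-2$ otherwise.*

*Proof.* The *run* consists of $\Delta$ steps up and earns $\sum_{i=0}^{\Delta-1}F(i)$. The *spike* of height $i\ge0$ consists of $i$ steps up followed by $i$ steps down. It earns $F(0)-F(i)$.

(a) Choose uniformly among the run and the spikes of heights $0,\dots,\Delta-1$. The expected reward is $\frac{\Delta}{\Delta+1}F(0)$. Reflecting the path with probability $1/2$ makes it zero.

(b) For $0\le i<\Delta$, let $\pi_i$ be the spike of height $i$ followed by one step down. It ends at $-1$ and earns $-F(i)$. Let $\pi_\Delta$ be the run. The rewards of $\pi_0,\dots,\pi_\Delta$ sum to zero, and $\pi_i$ has length at most $2i+1$.

With probability $1/(\Delta+1)$, play $\pi_\Delta$ and stop. Otherwise draw $V$ uniformly from $(0,1)$, play $\pi_{\lfloor\Delta V\rfloor}$, and then play $\pi_{\lfloor(\Delta+1)(1-V)\rfloor}$ from $-1$.

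The index of the first part is uniform on $\{0,\dots,\Delta\}$. Conditional on being played, the second part has a fixed starting point and a uniform index. So both parts have expected reward zero. The two indices sum to at most $\Delta$, which bounds the length. The path ends at $-2$ exactly when neither part is a run. ∎

### 4.3 Proof of Theorem 1

Write $m=T/K$ and $y=m\sqrt{\Lambda/T}$, so that $H=m\Lambda/\ln(1+y)\ge\sqrt{T\Lambda}$. I use the standard inequalities
$$\frac y{1+y}\le\ln(1+y)\le\frac y{\sqrt{1+y}},\qquad y\ge0.\tag{2}$$

**Upper bound.** By Lemma 1 and (1), the potential $\Phi$ itself satisfies the hypothesis of Lemma 2 with $\beta=\frac12\bar m\lambda^2e^{\lambda\bar m}$. For $i=1,\dots,T$, take a copy of the resulting algorithm with budget $\epsilon2^{-i-1}$ and
$$y_i=\bar m\sqrt{i/T},\qquad\lambda_i=\frac{\ln(1+y_i)}{\bar m}.$$
Use the same phases for all copies. Add them to the potential $\frac\epsilon{2T}\|\theta\|^2$, whose reward is at least $\frac\epsilon{2T}\|\theta_{T+1}\|^2-\frac\epsilon2$. The sum has budget $\epsilon$, and for $\|u\|\le U$,
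$$R(u)\le\epsilon+U\min\{T,\rho\sqrt T\}.\tag{3}$$

If $\Lambda>T$, then $H>T$. If $\ln(1+y)>2\Lambda$, then (2) gives $\rho\le\sqrt{1+y}\le y/\ln(1+y)$, so $\rho\sqrt T\le H$. In both cases the right side of (3) is $\epsilon+UM$.

Otherwise $m\le2H$, and copy $i=\lceil\Lambda\rceil\le2\Lambda$ exists. From (2) and $K\bar m\le2T$, this copy has
$$K\beta\le\frac T{\bar m^2}(1+y_i)\ln^2(1+y_i)\le i,\qquad\frac1{\lambda_i\sqrt T}\le1+y_i=e^{\lambda_i\bar m}.$$
Also $1/\lambda_i\le2m/\ln(1+y)$. Lemma 2 gives
$$R(u)\le\epsilon+\frac U{\lambda_i}\big(i+(i+2)\ln2+\Lambda\big)+U\bar m\le\epsilon+\frac{5iU}{\lambda_i}+2Um\le\epsilon+24UH .$$
Together with (3) and $\epsilon\le U\sqrt T\le UM$, this proves the upper bound.

**Lower bound.** Independent fair signs give $\mathcal R^{\rm sch}_K\ge U\,\mathbb E|\theta_{T+1}|\ge U\sqrt{T/3}$. Since $M\le\min\{T,\rho\sqrt T\}$, we may assume $\rho\ge1000$ and $T\ge16$.

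Fix integers $1\le\Delta\le\lceil m/4\rceil$ and $1\le k\le T/(4\Delta)$. When a phase begins, cut it into as many *cells* of $2\Delta-1$ rounds as fit. In total, at most $K(2\Delta-2)\le T/2$ rounds are left over. So there are always at least $N=\lceil T/(4\Delta)\rceil$ cells.

In each of the first $k\lfloor N/k\rfloor$ cells, play an independent path from Lemma 4(a). Play zero in all other rounds. The map and the starting point of a cell are determined before its path is drawn, so $\mathbb EW=0$.

Divide the used cells into $k$ equal groups. The displacement of a group is $\Delta S$, where $S$ is a sum of independent symmetric variables in $\{-1,0,1\}$. Thus
$$\sigma^2:=\mathbb ES^2=\frac{\lfloor N/k\rfloor}{\Delta+1}\ge\frac T{16k\Delta^2},\qquad\mathbb ES^4\le\sigma^2+3\sigma^4 .$$
By the Paley–Zygmund inequality and symmetry,
$$P(S>\sigma/2)\ge\frac9{32}\cdot\frac{\sigma^2}{1+3\sigma^2}\ge\frac{\min\{1,\sigma^2\}}{15}.$$
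On this event we also have $S\ge1$. Apply Lemma 3, requiring the event in all $k$ groups:
$$\frac{\mathcal R_K^{\rm sch}}U\ge\max\left\{k\Delta,\frac{\sqrt{kT}}8\right\}-\frac{\sqrt T}\rho\left(15\max\left\{1,\frac{16k\Delta^2}T\right\}\right)^k.\tag{4}$$

**Case 1: $y\le1$.** Here $H\le\sqrt{T\Lambda}/\ln2$. Take $\Delta=1$ and $k=\lfloor\min\{\Lambda/6,T/16\}\rfloor\ge1$. Since $15^k\le\sqrt\rho$, the right side of (4) is at least $\sqrt{kT}/16\ge cM$.

**Case 2: $y>1$ and $\min\{T/4,H/20\}\ge m$.** Take $\Delta=\lceil m/4\rceil\le m$ and
$$k=\left\lfloor\min\left\{\frac K4,\frac\Lambda{20\ln(1+y)}\right\}\right\rfloor\ge1 .$$
Since $k\le\Lambda$, the $k$-th power in (4) is at most $(240y^2)^k\le(1+y)^{10k}\le\sqrt\rho$. The subtracted term is therefore at most $\sqrt T/16$. The right side of (4) is at least $k\Delta/2\ge c\min\{T,H\}$.

**Case 3: $y>1$ and $\min\{T/4,H/20\}<m$.** Here $M\le\min\{20m,\rho\sqrt T\}$. Take
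$$\Delta=\left\lceil\min\{m/4,\ \rho\sqrt T/1000\}\right\rceil\ge cM .$$
If $\Delta\le2\sqrt T$, the bound from fair signs suffices. Otherwise apply (4) with $k=1$ and with $\Delta'=\Delta-1$ in place of $\Delta$. We have $\sqrt T\le\Delta'\le\min\{m/4,\rho\sqrt T/1000\}$, so the right side is at least
$$\Delta'-\frac{240\Delta'^2}{\rho\sqrt T}\ge\frac{\Delta'}2\ge cM.\qquad∎$$

### 4.4 Proof of Theorem 2

Let $b=T/(2K)$ and $x=h^{-1}(1/(4\kappa^2))$. The hypotheses give
$$b\to\infty,\qquad b=o(\sqrt T),\qquad\sqrt T=o(K),\qquad\frac{2K}bh(x)\sim\Lambda.\tag{5}$$
We must show that $\mathcal R_K^{\rm sch}\sim2UKx$. Fix $\delta\in(0,1/4)$. In this subsection the implicit constants may depend on $\kappa$ and $\delta$.

**Upper bound.** A path that goes well beyond distance $\bar m/2$ cannot return within the phase. Extra curvature in that region can therefore be paid for by the final displacement.

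Set $g(r)=e^r-1-r$ and
$$s=\ln(1+x),\qquad B=\frac{(1+\delta)\bar m}2,\qquad\lambda=\frac sB,\qquad\alpha=\frac{g(s)}{B^2}.$$
Taylor's formula with integral remainder and (1) give
$$\Phi(o+v)-\Phi(o)\le\langle\nabla\Phi(o),v\rangle+\Phi(o)\,g(\lambda\|v\|).\tag{6}$$
The function $g(r)/r^2$ is continuous and increasing. Hence $g(sr)\le(1+\delta)g(s)r^2$ on an interval $[0,r_0]$ with $r_0>1$. Since $\bar m\le2B$, there is a constant $A=A(s,\delta)\ge0$ such that
$$g(\lambda\|v\|)\le\alpha\left[(1+\delta)\|v\|^2+A(\|v\|-B)_+^2\right]\quad\text{for }\|v\|\le\bar m.\tag{7}$$

In a phase starting at $o$, use the convex potential
$$\Psi(o+v)=\langle\nabla\Phi(o),v\rangle+\alpha\Phi(o)\left[(1+2\delta)\|v\|^2+A(\|v\|-B)_+^2\right].$$
The function $(\|v\|-B)_+^2$ is the squared distance to a ball. Its gradient is 2-Lipschitz and vanishes on the ball.

Let $v$ be the final displacement. Let $I=1$ if the path ever leaves the ball of radius $B$ around $o$, and $I=0$ otherwise. By Lemma 1, the reward is at least
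$$\Psi(o+v)-\alpha\Phi(o)\,\bar m\,(1+2\delta+AI).$$
Leaving the ball takes more than $B$ rounds. So if $I=1$, then $\|v\|\ge B-(\bar m-B)=\delta\bar m$, and $\delta\|v\|^2\ge A\bar m$ once $\bar m$ is large. By (6) and (7), the hypothesis of Lemma 2 holds with
$$\beta=(1+2\delta)\alpha\bar m\le\frac{2g(s)}b .$$

By (5), eventually $\ln_+(2U/(\lambda\epsilon))\le\Lambda$, and $\epsilon=o(UK)$. Since $g(s)+h(x)=sx$, Lemma 2 yields
$$\mathcal R_K^{\rm sch}\le(1+\delta+o(1))\,\frac{Ub}s\cdot\frac{2K}b\big(g(s)+h(x)\big)=(1+\delta+o(1))\,2UKx .$$

**Lower bound.** Define
$$\phi(r)=\frac{h(r)}r=\int_0^1\ln(1+tr)\,dt .$$
This is a concave increasing bijection of $[0,\infty)$, so $\phi^{-1}$ is convex. Put $x'=\phi^{-1}((1-4\delta)\phi(x))<x$.

When a phase begins, cut it into pieces of length $\lceil2b/\delta\rceil$ and at most one shorter piece. There are at most $K'=\lfloor(1+\delta)K\rfloor$ pieces in total. To a piece of length $\ell$, assign $\Delta=\lfloor\ell/2\rfloor-1$ if this number is at least $\delta b$, and $\Delta=0$ otherwise. Also assign
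$$\xi=\phi^{-1}\big(\phi(x)\Delta/b\big).$$
Since $\Delta\le b/\delta$, we have $\xi=O(1)$.

Whatever lengths the algorithm chooses, for large $b$,
$$\sum\Delta\ge Kb-K'(2+\delta b)\ge(1-3\delta)Kb .$$
Pad the list of pieces to length $K'$ with zeros. Jensen's inequality gives
$$\sum\xi\ge K'\phi^{-1}\!\left(\frac{1-3\delta}{1+\delta}\,\phi(x)\right)\ge Kx'.$$

Define a law $P$ as follows. In each piece with $\Delta>0$, play a fresh path from Lemma 4(b), until the sum of $\xi$ over the pieces played reaches $Kx'$. Play zero in all other rounds. Then $\mathbb E_PW=0$, and the pieces played always satisfy $\sum\xi=Kx'+O(1)$.

Say that a piece *jumps* if its displacement is $\Delta-1$ or $\Delta$. Under $P$, this has probability $p=(2+o(1))/\Delta$. Define $Q$ by raising the probability to $(1+\xi)p$, keeping the conditional laws given a jump and given no jump. All estimates below are uniform over the pieces played, because $\delta b\le\Delta\le b/\delta$.

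Under $Q$, given the past, the displacement of a piece has mean $2\xi+o(1)$ and variance $O(b)$. So $\theta_{T+1}$ equals $2Kx'+o(K)$ plus a martingale term of variance $O(Kb)=o(K^2)$. By Chebyshev's inequality, the event
$$E=\{\theta_{T+1}\ge2(1-\delta)Kx'\}$$
has $Q(E)\to1$.

The conditional relative entropy of a piece is that between Bernoulli laws with means $(1+\xi)p$ and $p$. It equals
$$p\,h(\xi)+O(p^2)=\frac{2\xi\phi(x)}b+o(1/b).$$
The chain rule and (5) give $\mathrm{KL}(Q\|P)\le(x'/x+o(1))\Lambda$. By the data processing inequality,
$$Q(E)\ln\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\ln2 .$$
Since $x'<x$, eventually $P(E)\ge e^{-\Lambda}=1/\rho$. Lemma 3 now gives
$$\mathcal R_K^{\rm sch}\ge U\big(2(1-\delta)Kx'-\sqrt T\big).$$
Recall that $\sqrt T=o(K)$, and let $\delta\to0$ in both bounds. ∎

### 4.5 Proof of Theorem 3

**Upper bound.** Consider a phase $j<K$ of Algorithm 1. Let $r_i$ be the distance from $o_j$ after $i$ of its rounds. If round $i+1$ of the phase is played, then $r_i+1\le de^{-i/(4\tau)}$. In particular, the distance never exceeds $d$.

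The Hessian of $\|v\|^4$ has norm $12\|v\|^2$, and
$$6\sum_{i\ge0}d^2e^{-i/(2\tau)}\le6d^2(1+2\tau)\le18d^2\tau .$$
By Lemma 1, the reward of the phase after $s$ rounds is at least
$$\frac{v_j}{19d^2\tau}\left(r_s^4-18d^2\tau\right)\ge-v_j .$$
If the stopping condition is met at $s$, then $r_s^4\ge(r_s+1)^4/8-1\ge d^4e^{-s/\tau}/8-1$. In this case the reward is at least
$$v_j\frac{d^2}{152\tau}e^{-s/\tau}-v_j=v_{j+1}-v_j .$$

If the last phase is never reached, these bounds give $W\ge-\epsilon$ and $\|\theta_{T+1}\|\le Kd$. Otherwise let $r=\|\theta_{T+1}-o_K\|$. The last phase earns at least $v_Kr^2/T-v_K$, so
$$W\ge v_Kr^2/T-\epsilon,\qquad\|\theta_{T+1}\|\le Kd+r .$$
The lengths of the phases sum to at most $K\tau$. For $K\ge2$, this gives $v_K\ge\epsilon(e\gamma)^{2K-2}e^{-K}\ge\epsilon\gamma^{2K-2}$. For $K=1$, we have $v_K=\epsilon$. Maximizing over $r$, in all cases
$$R(u)\le\epsilon+34\gamma\|u\|\sqrt{KT}+\frac{\|u\|^2T}{4\epsilon\gamma^{2K-2}}.\tag{8}$$
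The choice $\gamma=\rho^{1/(2K-1)}$ proves the upper bound.

For the simultaneous statement, add copies with $\gamma=e$, $K_i=2^i$ and budget $\epsilon/K_i$. Let $i$ run from $1$ to the first index with $K_i\ge\Lambda+1$, omitting copies with $K_i>T$. The sum has at most $\sum_iK_i\le4(\Lambda+1)$ phases.

Given $u$, let $K_i$ be the least power of two that is at least $1+\ln(\|u\|\sqrt T/\epsilon)$. For this copy, the last term of (8) is at most $\|u\|\sqrt T/4$, because $K_i\le e^{K_i-1}$. So $R(u)=O(\|u\|\sqrt{K_iT})$. If the copy was omitted, the same bound follows from $R(u)\le\epsilon+\|u\|T$.

**Lower bound.** A triggered algorithm can react in the middle of the paths of Lemma 4. I therefore use a path whose reward is controlled at every moment.

**Lemma 5.** *Let $F:\mathbb Z\to\mathbb R$ and $X>0$, and let $n,b\ge1$ be integers. There is a path from $0$, contained in $\{0,\dots,n\}$ and of length at most $2n+2b^2$, such that:*

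*(i) whenever it is at $x$, its reward so far is at most $xF(0)+Xx^2/(2b^2)$;*

*(ii) it ends at $n$, or it ends with reward less than $-X$.*

*Proof.* Let $J(x)=\sum_{i=0}^{x-1}F(i)$. Let $a$ be the least integer in $\{1,\dots,n-1\}$ with $F(a)>F(0)+aX/b^2$. If there is none, walk straight to $n$. The reward at $x$ is $J(x)$, which satisfies (i).

Otherwise walk to $a$, make $b^2$ round trips $a\to a-1\to a$, and walk back to $0$. By the minimality of $a$, we have $F(a)-F(a-1)>X/b^2$. For the same reason, for $0\le x\le a$ we have $F(x)\le F(a)$, and $J(x)$ obeys the bound in (i).

Consider the reward minus $J(\text{position})$. A step up leaves it unchanged, and a step down from $x$ adds $F(x-1)-F(x)$. It is therefore nonpositive during the round trips and less than $-X$ after them. The descent from $a$ to any $x$ adds $F(x)-F(a)\le0$. Both claims follow. ∎

Set
$$\gamma=\rho^{\frac1{2K-1}},\qquad b=\left\lfloor\sqrt{\frac T{16K}}\right\rfloor,\qquad D=\left\lfloor\min\left\{\frac T{5K},\frac{\gamma\sqrt{KT}}{2304}\right\}\right\rfloor .$$
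Theorem 1 with $T$ regularizers applies to every algorithm. It gives regret at least $cU\min\{T,\sqrt{T\Lambda}\}\ge cU\sqrt{KT}$, which proves the claim if $D<\sqrt{KT}$. So assume $D\ge\sqrt{KT}$. Then $T\ge25K^3$, $b\ge1$, and
$$\sqrt{KT}/8\le Kb\le D .$$

Call the reward so far plus $2\epsilon$ the *capital*. It is always positive. The adversary aims to reach $\theta=D$. At the start of a phase, let $o<D$ be the position, $X$ the capital, and $F$ the map seen from $o$.

- **If $F(0)\le2X/b$,** follow the path of Lemma 5 with $n=D-o$. At displacement $x$, the capital is at most $X(1+x/b)^2$.
- **If $F(0)>2X/b$,** apply Lemma 5 to $x\mapsto-F(-x)$ with $n=b$, and follow the reflected path. At depth $x\le b$, the reward is at most $-2Xx/b+Xx^2/(2b^2)\le0$. At depth $b$ it is at most $-3X/2$. Thus both alternatives in (ii) end with negative capital.

Whenever the algorithm starts a new phase, abandon the current path and apply the same rule again.

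A phase lowers the position by at most $b$, so the position stays in $[-Kb,D]$. Each planned path has length at most $4D+2b^2$. Hence $K$ of them take at most $4T/5+T/8\le T$ rounds. Since there are at most $K$ phases, some path is completed within a single phase. The capital cannot become negative, so that path ends at $D$. Play zero afterwards.

Let $x_1,\dots,x_K$ be the displacements of the phases, padded with zeros. They sum to $D$ and each is at least $-b$, so $\sum_j(x_j)_+\le D+Kb$. By the arithmetic–geometric mean inequality,
$$W\le2\epsilon\prod_{j=1}^K\left(1+\frac{(x_j)_+}b\right)^2\le2\epsilon\left(2+\frac D{Kb}\right)^{2K}\le2\epsilon\left(\frac{24D}{\sqrt{KT}}\right)^{2K}.$$
Since $24D/\sqrt{KT}\le\gamma/96$,
$$W\le2\epsilon\cdot\frac{24D}{\sqrt{KT}}\cdot\frac\rho{96}\le\frac{UD}2 .$$
The regret against $Uq$ is at least $UD/2$, as required. ∎

## 5 Discussion

The time-varying regularizer of DFEG cannot be replaced by a coarse schedule. For a constant budget and a fixed competitor norm, the optimal rate requires of the order of $\sqrt{T\log T}$ scheduled regularizers, even if each is designed with full knowledge of the past. The obstacle is the commitment to a lifetime. Without it, logarithmically many regularizers are necessary and sufficient.

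Three questions remain open.

1. The bounds of Theorem 3 need not match when $T<K^3\rho^{2/(2K-1)}$, because the adversary may run out of time for its return trips.
2. The upper bound of Theorem 2 recenters its potential in each phase. Regularizers fixed before the game attain the same order by Theorem 1, but I do not know their best constant.
3. The lower bounds are for deterministic algorithms. They do not cover random switching times that are hidden from the adversary.

## References

[1] G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57, 1962.

[2] L. Chen, Q. Yu, H. Lawrence, and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In *NeurIPS*, 2020.

[3] A. Cutkosky. Combining online learning guarantees. In *COLT*, 2019.

[4] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

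[5] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *COLT*, 2022.

[6] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NIPS*, 2011.

[7] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *COLT*, 2014.

[8] F. Orabona. Dimension-free exponentiated gradient. In *NIPS*, 2013.

[9] F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *NIPS*, 2016.

[10] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[11] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. In *NIPS*, 2012.

[12] Z. Zhang, A. Cutkosky, and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. In *ICML*, 2022.
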